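# A short proof of the exact learnability of $t$-doped stabilizer states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leone, Oliviero and Hamma showed that an $n$-qubit state prepared by Clifford gates and $t$ $T$-gates can be learned exactly with $\mathrm{poly}(n,2^t)$ resources and exponentially small failure probability. We give a short, self-contained proof. A single algorithm covers both of their sampling models within their bounds. It multiplies sampled Pauli operators, checks whether repeated measurements agree, and rounds averages. It uses no Gaussian elimination, Clifford synthesis or Liouville approximation.

## 1 Introduction

Finitely many copies of a quantum state usually determine it only approximately. If the state belongs to a discrete family, one can hope to identify it exactly. Montanaro [2] did so for stabilizer states by Bell sampling, and Lai and Cheng [3] treated certain circuits with one layer of the gate $T=\mathrm{diag}(1,e^{i\pi/4})$. Leone, Oliviero and Hamma [1] reached all *$t$-doped stabilizer states*, that is, all states $|\psi\rangle$ prepared from $|0\rangle^{\otimes n}$ by Clifford gates and at most $t$ $T$-gates.

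We use their model. Put $d=2^n$ and $\langle P\rangle=\langle\psi|P|\psi\rangle$. The learner knows $n$ and $t$, and can draw Pauli operators $R$ from one of the distributions

$$\Xi(R)=\frac{|\langle\psi|R|\psi\rangle|^2}{d},\qquad \widetilde\Xi(R)=\frac{|\langle\psi|R|\psi^*\rangle|^2}{d}.$$

These come from Bell measurements on $|\psi\rangle|\psi^*\rangle$ and $|\psi\rangle|\psi\rangle$ respectively. The learner can also take *shots*, each of which measures one Pauli operator on a fresh copy of $|\psi\rangle$. We prove the following.

**Algorithm A (main theorem).** *Given samples from either $\Xi$ or $\widetilde\Xi$, the algorithm of Section 4 outputs the exact Pauli description (3) of any $t$-doped stabilizer state, except with probability at most $2^{-n}$. It uses $O(2^t(n+t))$ samples, $O(2^{4t}n^2)$ shots, and $O(2^{4t}n^2)$ classical bit operations in total.*

This contains the two main results of [1], each of which allows failure probability $O(n2^{-n})$:

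| | Samples | Shots | Classical steps |
|---|---|---|---|
| [1], Algorithm 1 ($\Xi$) | $O(2^tn+t2^{5t})$ | $O(2^{7t}+2^{4t}n(n+t))$ | $O(2^{4t}n^2)$ additional |
| [1], Algorithm 2 ($\widetilde\Xi$) | $O(2^{6t}n)$ | $O(2^{9t}n(n+6t))$ | $O(n^2)$ additional |
| Algorithm A (either) | $O(2^t(n+t))$ | $O(2^{4t}n^2)$ | $O(2^{4t}n^2)$ in total |

The entry $O(n^2)$ is the cost assigned in [1] to building a Clifford circuit, on top of processing the samples and shots. Algorithm A has no such extra stage. Its entire classical cost is within the $O(2^{6t}n^2)$ needed just to read the samples of Algorithm 2.

## 2 Algebraic structure and finite resolution

Let $\mathbb P_n=\{I,X,Y,Z\}^{\otimes n}$. Under multiplication with phases dropped, this is the group $\mathbb F_2^{2n}$. For a subgroup $V$, let $V^\perp$ consist of the Pauli operators that commute, as matrices, with all of $V$. Commutation defines a nondegenerate bilinear form, so $|V||V^\perp|=d^2$ and $V^{\perp\perp}=V$.

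The stabilizer group $G=\{g\in\mathbb P_n: g|\psi\rangle=\pm|\psi\rangle\}$ obeys the familiar bound [6]

$$|G|\ge d/2^t. \tag{1}$$

Indeed, $|0\rangle^{\otimes n}$ has $d$ stabilizers, and Clifford gates preserve their number. A $T$-gate on qubit $j$ keeps all stabilizers that commute with $Z_j$, and these form a subgroup of index at most two.

If $P$ anticommutes with some $g\in G$, then $\langle P\rangle=\langle gPg\rangle=-\langle P\rangle$. Hence $\langle P\rangle$ vanishes outside $G^\perp$, and in particular $G\subseteq G^\perp$. By (1), every subgroup $H\subseteq G^\perp$ with $H\cap G=\{I\}$ satisfies

$$|H|\le |G^\perp|/|G|=d^2/|G|^2\le 4^t. \tag{2}$$

Call such an $H$ a *complement* if $HG=G^\perp$. For any complement $H$ and any generating list $L$ of $G$, possibly redundant, we have the matrix identity

$$|\psi\rangle\langle\psi|=\frac1d\sum_{h\in H}\langle h\rangle h\sum_{g\in G}\langle g\rangle g=\frac1{\sqrt{|H|}}\sum_{h\in H}\langle h\rangle h\prod_{g\in L}\frac{I+\langle g\rangle g}{2}. \tag{3}$$

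The first equality is the Pauli expansion over $G^\perp$, using $\langle hg\rangle=\langle h\rangle\langle g\rangle$. For the second, the matrices $\langle g\rangle g$ form an abelian group generated by those with $g\in L$. Its average and the product over $L$ both equal the projector onto its fixed space, and $|G|/d=|H|^{-1/2}$. Equation (3) is the tomographic description learned in [1].

Exactness comes from the discreteness of the coefficients. Define

$$\Lambda=\Big\{2^{-t/2}(a+b\sqrt2)\ :\ a,b\in\mathbb Z,\ \ |a+b\sqrt2|\le2^{t/2},\ \ |a-b\sqrt2|\le 2^{t/2}\Big\}.$$

Then, for every $P\in\mathbb P_n$ and all distinct $x,y\in\Lambda$,

$$\langle P\rangle\in\Lambda,\qquad |x-y|\ge\delta:=2^{-t-1}. \tag{4}$$

The reason is that changing the sign of $\sqrt2$ turns $\langle P\rangle$ into an expectation value for another circuit. Appendix A gives the proof. Since $\Lambda$ is symmetric and contains $\langle I\rangle=1$, it follows that

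$$|\langle Q\rangle|\le1-\delta\quad\text{for every }Q\notin G. \tag{5}$$

## 3 Sampling from $\Xi$ or $\widetilde\Xi$

Set

$$k=5(n+t),\qquad N=2k/\delta=2^{t+2}k.$$

Call $N+1$ independent, identically distributed signs *unanimous* if they are all equal. If their mean is $\pm1$, they are unanimous with certainty. If their mean has modulus at most $1-\delta$, each value has probability at most $1-\delta/2$, and conditioning on the first sign gives

$$\Pr(\text{unanimous})\le(1-\delta/2)^N\le e^{-k}. \tag{6}$$

We apply this observation first to the samples and then, in Section 4, to the shots.

Both distributions have the form $p(R)=|\langle\psi|R|\varphi\rangle|^2/d$, with $\varphi=\psi$ or $\varphi=\psi^*$. Define signs $\chi_Q(R)$ by $QRQ=\chi_Q(R)R$, and expand

$$A=|\varphi\rangle\langle\psi|=\frac1d\sum_R\langle\psi|R|\varphi\rangle R.$$

Orthogonality of the Pauli operators gives

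$$\sum_Rp(R)\chi_Q(R)=\operatorname{tr}(A^\dagger QAQ)=\langle\varphi|Q|\varphi\rangle\langle Q\rangle=\pm\langle Q\rangle^2, \tag{7}$$

where the last step uses $Q^*=\pm Q$. The sign in (7) will not matter, so the two sampling models need no separate treatment.

Draw $R_0,\dots,R_N$ from $p$, and let $V$ be the group generated by the products $P_i=R_0R_i$. An operator $Q$ lies in $V^\perp$ exactly when $\chi_Q(R_0),\dots,\chi_Q(R_N)$ are unanimous. By (5)–(7), this is certain for $Q\in G$ and has probability at most $e^{-k}$ for each other $Q$. A union bound gives $V^\perp=G$ except with probability $4^ne^{-k}$. Therefore

$$V\subseteq G^\perp\ \text{ always},\qquad \Pr(V\ne G^\perp)\le4^ne^{-k}. \tag{8}$$

## 4 Learning algorithm

To *test* a Pauli operator, measure it on $N+1$ copies, and say that it *passes* if the outcomes are unanimous. An element $g\in G$ always passes, with outcome $\langle g\rangle$. By (5) and (6), any other operator passes with probability at most $e^{-k}$.

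The algorithm has three steps.

1. Draw $R_0,\dots,R_N$ and form $P_i=R_0R_i$. Start with $H=\{I\}$ and an empty list $L$.
2. For $i=1,\dots,N$, test $P_ih$ for every $h\in H$. If some product passes, append one such product to $L$ and record its outcome. Otherwise replace $H$ by $H\cup P_iH$.
3. Measure each $h\in H$ on $N^2$ copies, and round the average to a nearest point of $\Lambda$. Output $L$ with its signs and $H$ with its rounded values.

On every run, $H$ remains a subgroup of $V\subseteq G^\perp$ with $H\cap G=\{I\}$. Indeed, $H\cup P_iH$ is a group, and the coset $P_iH$ is added only when none of its elements passes, in which case none lies in $G$. So $|H|\le4^t$ by (2), and there are at most $4^tN$ tests. In either branch of Step 2, $P_i$ ends up in the group generated by $L\cup H$. Thus $L\cup H$ finally generates $V$.

Suppose now that

- (i) $V=G^\perp$;
- (ii) no operator outside $G$ passes a test;
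- (iii) every average in Step 3 differs from its mean by less than $\delta/2$.

By (ii), the recorded signs are correct and $L$ generates a subgroup $K\subseteq G$. By (i), $HK=G^\perp$, so $H$ is a complement. Any $g\in G$ can then be written as $hg'$ with $h\in H$ and $g'\in K$. Here $h=gg'\in H\cap G=\{I\}$, so $K=G$. By (iii) and (4), rounding returns each $\langle h\rangle$ exactly. The output is therefore the description (3).

It remains to bound the probability that (i), (ii) or (iii) fails. Hoeffding's inequality [8] says that the average of $M$ independent signs deviates from its mean by at least $\varepsilon$ with probability at most $2e^{-M\varepsilon^2/2}$. For $M=N^2$ and $\varepsilon=\delta/2$, this is $2e^{-k^2/2}\le e^{-k}$. Each test and each average uses fresh copies, so its error bound holds conditionally on the past. Together with (8), and using $k\le5^{n+t}$, we obtain

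$$\Pr(\text{failure})\le(4^n+4^tN+4^t)\,e^{-k}\le k\,8^{n+t}e^{-k}\le(40e^{-5})^{n+t}\le2^{-n}.$$

The algorithm draws $N+1=O(2^t(n+t))$ samples. Its shots and bit operations both number $O(|H|N^2)=O(2^{4t}n^2)$, as counted in Appendix B. This proves the theorem. $\square$

## 5 Related work

The closest work is [1]. The description (3), the repeated-measurement test, and the plan of combining estimation with a finite resolution all come from there. That proof first finds $G$ by rejection sampling. With $\Xi$, it then collects cosets one at a time and decides whether $Ph\in G$ by linear algebra. With $\widetilde\Xi$, it needs a separate analysis of $|\psi^*\rangle$ and a Clifford "diagonalizer". Its resolution, of order $2^{-2.27t}$, is obtained by counting Pauli paths and applying Liouville's theorem.

Grewal, Iyer, Kretschmer and Liang [4] and Hangleiter and Gullans [5] learn a larger class of states approximately. Hinsche, Eisert and Carrasco [7] recover $G$ exactly when a gap such as (5) is promised, and [11] does so under depolarizing noise. To learn a state along this route, one solves a linear system for $G$, synthesizes a Clifford circuit that compresses the state, and runs tomography on the remaining qubits. Exact learning then still requires a resolution bound and rounding. Section 3 belongs to this line of work: the products $R_0R_i$ are Montanaro's [2], identity (7) is standard (see [11, Lemma 3.1]), and the union bound over $Q$ follows [7, Lemma 4].

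Bounding an element of $\mathbb Z[\sqrt2]$ from below through its conjugate is a known device in circuit synthesis. It is used by Selinger [9] and by Beverland, Campbell, Howard and Kliuchnikov [6, Proposition 5.8]. The correspondence between this conjugation and $T\mapsto ZT$ also appears in [10, Proposition 5].

The simplification here has two sources. First, Step 2 keeps the coset representatives closed under multiplication and decides whether $Ph\in G$ by measurement. One loop then finds the generators, their signs and all cosets, which removes the linear systems, the compression and the coset-collecting estimate. Second, the conjugate circuit replaces the path count and improves the resolution to $2^{-t-1}$. This improvement is what lets one argument meet both sets of bounds: with the resolution of [1], Section 3 would use about $2^{2.27t}(n+t)$ samples, more than Algorithm 1 of [1] allows for large $n$.

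## 6 Conclusions

Exact learning rests on two properties of a $T$-gate: it at most halves the stabilizer group, and it costs a factor of two in the guaranteed resolution of Pauli expectation values. Given these, the bound (6) on unanimous signs finds the algebraic structure, and Hoeffding's inequality finds the coefficients. We have not tried to minimize the number of shots. The argument also does not produce a Clifford+$T$ circuit for the learned state, a problem raised in [1].

## Appendix A: Finite resolution

We prove (4). For $U=T$ or $U=ZT$, the map $P\mapsto U^\dagger PU$ fixes $I$ and $Z$ and sends

$$X\mapsto z(X-Y),\qquad Y\mapsto z(X+Y),$$

where $z=1/\sqrt2$ for $T$ and $z=-1/\sqrt2$ for $ZT$. Clifford gates permute Pauli operators up to sign.

Conjugate $P$ back through a circuit preparing $|\psi\rangle$, keeping $z$ as a variable, and take the expectation in $|0\rangle^{\otimes n}$. The result is an integer polynomial $f(z)$ of degree at most $t$. Its value at $1/\sqrt2$ is $\langle P\rangle$. Its value at $-1/\sqrt2$ is the expectation of $P$ when every $T$ in the circuit is replaced by $ZT$. Both values lie in $[-1,1]$.

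The integer polynomial $w^tf(1/w)$ therefore takes values $a\pm b\sqrt2$ at $w=\pm\sqrt2$, with $a,b\in\mathbb Z$ and both moduli at most $2^{t/2}$. Thus $\langle P\rangle=2^{-t/2}(a+b\sqrt2)\in\Lambda$.

For distinct $x,y\in\Lambda$, subtracting their representations gives $x-y=2^{-t/2}(u+v\sqrt2)$, with integers $u,v$ not both zero and $|u-v\sqrt2|\le2\cdot2^{t/2}$. Since $\sqrt2$ is irrational,

$$1\le|u^2-2v^2|=|u+v\sqrt2|\,|u-v\sqrt2|\le2^{t+1}|x-y|.\qquad\square$$

## Appendix B: Resource count

Let $H$ denote the final group. Steps 2 and 3 take at most $|H|(2N^2+N)$ shots, and tallying them costs $O(1)$ amortized bit operations per shot. Reading the samples and forming all the products costs $O(|H|Nn)$.

To round an average, scan the $O(2^t)$ integer pairs with $|a|,|b|\le2^{\lceil t/2\rceil}$. Checking the inequalities that define $\Lambda$ and comparing distances both reduce to finding the sign of some $u+v\sqrt2$, where $u,v$ are $O(k)$-bit integers. That sign is determined by the signs of $u$, $v$ and $u^2-2v^2$. Each rounding thus costs $O(2^tk^2)=O(N^2)$.

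All of these counts are $O(|H|N^2)$. Finally, put $m=\min(n,t)$. Then $|H|\le4^m$, by (2) and $|\mathbb P_n|=4^n$, and $n+t\le2n\cdot2^{t-m}$. Hence

$$|H|N^2=O\big(4^{m+t}(n+t)^2\big)=O(2^{4t}n^2).\qquad\square$$
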